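# How Many Null Samples Does Pairwise Exchangeability Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-adaptive conformal procedures control the false discovery rate through pairwise exchangeable scores, which they obtain by giving each test unit its own labeled null sample. We ask whether another distribution-free construction could use fewer. We prove that $n$ null samples support, to first order, at most
$$
n\cdot\min\left\{\frac{\pi}{(1-\pi)(1-\alpha)},\ \frac{1}{(1-\sqrt\alpha)^2}\right\}
$$
mirror-process discoveries at level $\alpha$ and outlier rate $\pi$, however strong the signals are. For large test sets, a new pooled construction attains the first term for every $\pi\le 1/2$ and approaches the second as $\pi\to1$. When outliers are rare, we obtain the entire optimal power curve, and full power requires asymptotically one null sample per test unit. The same argument shows that splitting the calibration set is essentially the best way to produce independent distribution-free p-values.

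## 1 Introduction

Out-of-distribution (OOD) testing compares $m$ test units with $n$ labeled inliers and reports the units that appear anomalous. Conformal methods do this with finite-sample control of the false discovery rate (FDR). To exploit side information, the SCQ procedure of Sun, Sun and Zhao (2026) computes a test score and a mirror score for each unit. It requires only that the two scores of an inlier be exchangeable given all other scores. This accommodates learned weights and model selection.

The construction is expensive, because its mirror set is as large as the test set. In the sparse cybersecurity experiment of that paper, the mirror set takes at least 25,000 of the 30,000 labeled inliers. By comparison, the Benjamini–Hochberg (BH) procedure with conformal p-values can find $k$ strong outliers with about $m/(\alpha k)$ null samples (Mary and Roquain, 2022).

Pairwise exchangeability is a property of the scores, and it does not prescribe how they are made. One might reuse mirror samples, synthesize new ones, or send them only to promising units. *Does the cost come from the construction, or from pairwise exchangeability itself?*

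Two difficulties arise. A lower bound must cover every randomized function of the data, including those that never match a null sample with a test unit. Moreover, the problem cannot be reduced to matchings, because some constructions turn out to beat all of them.

### 1.1 A preview of the results and contributions

- *A budget inequality.* Each test unit consumes null samples in proportion to the information in its sign and to its probability of being an inlier (Theorem 1). This bounds the power under any profile of local sparsity levels.
- *Exact optimality of the mirror size.* Ranking the outliers perfectly with probability one requires $n\ge m$ (Theorem 2).
- *A ceiling free of $m$ and $\pi$.* No construction yields more than about $n/(1-\sqrt\alpha)^2$ discoveries (Theorem 3).
- *Matching constructions.* Pooled mirror scores show that both constants in the abstract are sharp. They also reveal a transition at $\pi=1/2$, above which it pays to share null samples among units (Theorems 4–5).

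### 1.2 Related work

**Pairwise Exchangeable Scores.** The mirror threshold is due to Barber and Candès (2015), with interactive versions by Lei and Fithian (2018) and Ren and Candès (2023). PLIS, CLAW and SCQ (Zhao and Sun, 2025a,b; Sun, Sun and Zhao, 2026) all use $m$ mirror samples. To our knowledge, no lower bound for arbitrary constructions was known. Zhang (2026) shows how the threshold fails without sign symmetry. Li and Fithian (2021) prove limits for fixed-X knockoffs that stem from correlated designs.

**Null Sample Size.** The closest earlier work is Mary and Roquain (2022). Their lower bound applies to all FDR procedures but is a worst-case statement, and their requirement for conformal BH falls to order $m/(\alpha k)$ when $k$ outliers are detectable. Our bounds apply to mirror procedures, and hold even when outliers are numerous and perfectly separated. Bates et al. (2023) and Lee et al. (2026) share controls among hypotheses and establish validity without pairwise exchangeability.

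**Mathematical Tools.** Comparing coefficients in a mixing probability is a classical device in unbiased estimation (Halmos, 1946). Condition (6) below is the no-signalling condition (Popescu and Rohrlich, 1994). The squared Krawtchouk sums in Appendix A.6 follow McEliece et al. (1977) and the semicircle law of Jordan et al. (2025). Lemma 3 is related to the bounds of Rakhmanov (2007) for polynomials on a grid.

## 2 Power Limits for Pairwise Exchangeable Scores

### 2.1 Problem formulation

We observe null samples $Z_1,\dots,Z_n$, test samples $X_1,\dots,X_m$, and fixed side information. Let $\mathcal H_0$ and $\mathcal H_1$ index the test inliers and outliers, and fix $\alpha\in(0,1/2]$.

A *scheme* is any randomized map from the data to score pairs $(V_j,\tilde V_j)$, $j\in[m]$. Let $\Xi$ be the list of unordered pairs. Set $\varepsilon_j=+1$ if $V_j<\tilde V_j$ and $\varepsilon_j=-1$ if $V_j>\tilde V_j$, and give tied pairs independent fair signs. Pairwise exchangeability is then equivalent to
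$$
\mathbb P(\varepsilon_j=+1\mid \Xi,\varepsilon_{-j})=1/2,\qquad j\in\mathcal H_0. \tag{1}
$$
A scheme is *valid* if (1) holds for every $\mathcal H_0$ whenever all samples are independent and the $Z_i$ and $X_j$, $j\in\mathcal H_0$, have a common law. Validity under exchangeability, as proved for SCQ, implies this.

A *mirror rule* removes units one at a time, starting with the tied pairs. Each removal may depend on $\Xi$ and on the signs of the units already removed. This gives sets $[m]=\mathcal M_m\supset\dots\supset\mathcal M_0=\emptyset$. Let $R_N$ and $\tilde R_N$ count the positive and negative signs in $\mathcal M_N$. The rule rejects the positive units of some $\mathcal M_N$ with $\tilde R_N\le\alpha R_N$. It therefore makes at most
$$
R^*=\max\{R_N:\tilde R_N\le\alpha R_N\}
$$
rejections. SCQ, with or without its model selection step, is a mirror rule whose order depends on $\Xi$ alone.

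We evaluate power in the model
$$
Y_j\overset{\rm ind}{\sim}\mathrm{Bernoulli}(\pi_j),\qquad X_j\mid Y_j\overset{\rm ind}{\sim}F_{Y_j},\qquad Z_i\overset{\rm iid}{\sim}F_0, \tag{2}
$$
where $0<\pi_j<1$ and $F_0,F_1$ are arbitrary. A scheme may be tailored to all these parameters, so pre-training is free. Write $\mathbb P_B$ and $\mathbb E_B$ for probability and expectation given $\mathcal H_1=B$. In the *homogeneous* case $\pi_j\equiv\pi$, put $w=\pi/(1-\pi)$.

### 2.2 The budget inequality

We measure the information in the $j$th sign by
$$
D_j(B)=\mathbb E_B\big|\mathbb E_B(\varepsilon_j\mid\Xi,\varepsilon_{-j})\big|,\qquad d_j=\mathbb E\{D_j(\mathcal H_1)\mid Y_j=1\}.
$$
Thus $d_j=1$ if unit $j$ always beats its mirror when it is an outlier. Define
$$
\Gamma=\max\Big\{\sum_j\pi_jx_j:\ x\in[0,1]^m,\ \sum_j(1-\pi_j)x_j\le n\Big\}.
$$

**Theorem 1.** *Consider any valid scheme under model (2).*

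*(a) The scheme satisfies*
$$
\sum_{j=1}^m(1-\pi_j)\,d_j\le n. \tag{3}
$$

*(b) Every mirror rule makes at most $(\sum_j\pi_j+\Gamma)/2$ true discoveries in expectation. Moreover, for every $\delta>0$,*
$$
(1-\alpha-2\delta)\,\mathbb ER^*\le\Gamma+2\delta^{-3}. \tag{4}
$$
*If the order depends on $\Xi$ alone, then*
$$
(1-\alpha)\,\mathbb ER^*\le\Gamma+2\sqrt{\mathbb ER^*}. \tag{5}
$$

**Remark 1.** In the homogeneous case, $\Gamma\le wn$. Take $m=25{,}000$, $\pi=0.04$, $n=1000$ and $\alpha=0.05$, with perfectly separated outliers. Conformal BH finds all of the roughly 1000 outliers with overwhelming probability. By (5), the SCQ threshold finds at most 61 in expectation, whichever valid scheme supplies its scores.

**Remark 2.** The maximizer defining $\Gamma$ funds units in decreasing order of $\pi_j/(1-\pi_j)$. These are the LAWS weights (Cai, Sun and Xia, 2022) that SCQ uses for ranking. Here they bound the number of informative outlier signs per null sample. Under perfect separation, giving mirrors to the $n$ units with the largest $\pi_j$ achieves $\sum_j\pi_jd_j\ge(1-\max_j\pi_j)\Gamma$.

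The next result identifies a task for which $m$ is exactly the right number. Say that the ranking is *perfect* if each $V_j$, $j\in\mathcal H_1$, is strictly below all of the other $2m-|\mathcal H_1|$ scores. One-to-one pairing achieves this almost surely when $F_0$ and $F_1$ are mutually singular.

**Theorem 2.** *Let $\mathcal H_1$ be uniform among the sets of size $k\ge1$, and let $n\le m$. Every valid scheme satisfies*
$$
\mathbb P(\text{perfect ranking})\le\frac12+\frac12\binom nk\Big/\binom mk\le\frac{1+(n/m)^k}{2}.
$$

In particular, probability one requires $n\ge m$, and probability $3/4$ requires $n\ge2^{-1/k}m$.

### 2.3 A ceiling on the number of discoveries

Inequality (3) becomes weak in regions dominated by outliers. A second obstruction applies there.

**Theorem 3.** *For every $\eta>0$ there is a constant $C(\alpha,\eta)$ such that, for all $n,m,B,F_0,F_1$, all valid schemes and all mirror rules,*
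$$
\mathbb E_BR^*\le\frac{(1+\eta)\,n}{(1-\sqrt\alpha)^2}+C(\alpha,\eta).
$$

### 2.4 Conservative signs and independent p-values

The mirror threshold still controls the FDR if the equality in (1) is relaxed to "$\le$" (Barber, Candès and Samworth, 2020). For rare outliers, this relaxation does not change the order of the cost.

**Proposition 1.** *Suppose validity holds with "$\le$" in (1). In the homogeneous model,*
$$
\mathbb ER^*\le\frac{n\log(1+w)}{c_\alpha}+C(\alpha),\qquad c_\alpha=\log\frac{2}{1+\alpha}+\alpha\log\frac{2\alpha}{1+\alpha}>0.
$$

Another route to structured testing is to manufacture independent p-values and then apply a method designed for them.

**Proposition 2.** *Suppose a randomized map returns $P_1,\dots,P_m\in(0,1]$. Assume that, under every law in the definition of validity, each null $P_j$ is uniform and independent of $P_{-j}$. In the homogeneous model,*
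$$
\frac1m\sum_j\mathbb P(P_j\le t\mid Y_j=1)\le t\left\{1+\frac{n}{(1-\pi)m}\right\},\qquad 0<t<1.
$$

When $m$ divides $n$, one can give each unit its own $n/m$ null samples and use randomized ranks. Under perfect separation this achieves $\min\{1,t(1+n/m)\}$. Splitting is therefore optimal up to a factor $1-\pi$.

## 3 Pooled Mirror Scores

### 3.1 General considerations

Ordinary pairing makes about $\pi n$ outlier signs informative, whereas (3) allows $\pi n/(1-\pi)$. To close this gap, we specify the joint law of the signs directly.

A *template* on $N$ positions is a family of functions $G_A:\{\pm1\}^N\to[0,\infty)$, indexed by $A\subset[N]$, such that $\langle G_\emptyset\rangle=1$ and
$$
G_A+G_{A\cup\{u\}}\ \text{ does not depend on }\varepsilon_u,\qquad u\notin A. \tag{6}
$$
Here $\langle\cdot\rangle$ is the uniform average. The *cost* of the template is the polynomial
$$
Q(z)=\sum_A\langle G_A\rangle z^{|A|}=\sum_aQ_az^a.
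$$
Products of templates on disjoint positions are templates, and their costs multiply. We use three examples.

- The *coin* has $N=1$, $G_\emptyset=1$ and $G_{\{1\}}=0$. Its cost is $1$.
- The *pair* has $N=1$, $G_\emptyset=1+\varepsilon_1$ and $G_{\{1\}}=1-\varepsilon_1$. Its cost is $1+z$.
- The *quintet* has $N=5$. With $T=\sum_u\varepsilon_u$ and $T_u=T-\varepsilon_u$, set
$$
G_\emptyset=\frac{(T+1)(T+3)}8,\qquad G_{\{u\}}=1+\frac{T_u}8-\frac{\varepsilon_u(2+T_u)}4,\qquad G_{\{u,v\}}=\frac{2-\varepsilon_u-\varepsilon_v+2\varepsilon_u\varepsilon_v}8,
$$
and $G_A=0$ for $|A|>2$.

For the quintet, nonnegativity holds because $T$ is odd and $|T_u|\le4$. Condition (6) follows from $G_\emptyset=1+T/2+\sum_{u<v}\varepsilon_u\varepsilon_v/4$. Its cost $1+5z+\tfrac52z^2$ has degree two, yet $\langle TG_\emptyset\rangle=5/2$. Two null samples can thus produce a larger mean sign sum than two pairs do.

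### 3.2 The pooled mirror procedure

Fix a template and a pre-trained detector $\phi$ with values in $\{0,1\}$. Write $(s)_a=s(s-1)\cdots(s-a+1)$.

**Step 1: Flag and pool.** Let $a=\sum_i\phi(Z_i)$, $B=\{j:\phi(X_j)=1\}$ and $s=a+|B|$. Proceed if $N\le s\le m$ and
$$
Q_b\le\binom nb\frac{(s)_b}{(m-s+b)_b},\qquad 0\le b\le N. \tag{7}
$$
Otherwise, tie all score pairs.

**Step 2: Draw units and signs.** For a tuple $I=(i_1,\dots,i_N)$ of distinct test indices, let $A(I)=\{u:i_u\notin B\}$. Draw $(I,\varepsilon)$ with probability
$$
p(I,\varepsilon\mid a,B)=\frac{\mathbb I\{|A(I)|=a\}\,G_{A(I)}(\varepsilon)}{\binom na\,2^N\,(s)_N}. \tag{8}
$$
With the remaining probability, tie all score pairs.

**Step 3: Assign scores and threshold.** Give unit $i_u$ the scores $(1,2)$ if $\varepsilon_u=+1$ and $(2,1)$ otherwise. Give all other units the scores $(3,3)$. Apply the SCQ threshold, which here rejects the $R$ positive units of $I$ if $1+(N-R)\le\alpha R$.

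**Theorem 4.** *The probabilities (8) sum to at most one, with equality if $a=0$. Suppose the null samples and test inliers are exchangeable given the test outliers. Then, for any $\phi$, the pooled mirror scores satisfy (1), and the procedure controls the FDR at level $\alpha$.*

## 4 Asymptotic Theory

Consider the homogeneous model with mutually singular $F_0$ and $F_1$. Let $\Psi^*$ be the supremum of the expected number of true discoveries over all valid schemes and mirror rules.

**Theorem 5.** *(a) Allow $\pi$ to vary with $m$. If $wn\to\infty$ and $\limsup\{2\pi+n/((1-\pi)m)\}<1$, then*
$$
\Psi^*\sim\min\left\{\frac{wn}{1-\alpha},\ \frac{\pi m+wn}{2}\right\}.
$$

*(b) Fix $\pi$, and let $n\to\infty$ with $n/m\to0$. If $\pi\le1/2$, then $\Psi^*/n\to w/(1-\alpha)$. If $\pi>1/2$, then*
$$
\liminf\frac{\Psi^*}{n}\ge\frac{1+\min\{(w-1)/6,\ 2\alpha/5\}}{1-\alpha}.
$$

*(c) In the regime of (b), both $\liminf\Psi^*/n$ and $\limsup\Psi^*/n$ tend to $(1-\sqrt\alpha)^{-2}$ as $\pi\uparrow1$.*

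*All the lower bounds are achieved by pooled mirror scores.*

**Remark 3.** Let $\pi\to0$, $\pi m\to\infty$ and $n/m\to\rho\in(0,1)$. Part (a) gives the optimal power curve
$$
\frac{\Psi^*}{\pi m}\to\min\left\{\frac{\rho}{1-\alpha},\ \frac{1+\rho}{2}\right\}.
$$

**Remark 4.** Call a scheme *local* if, under each $\mathbb P_B$, there is a random set $J$ of at most $n$ units such that the other signs are independent and fair given $(J,\Xi,\varepsilon_J)$. This includes data-dependent assignments of mirrors in which unassigned units receive ties or coin flips. Jensen's inequality gives $D_j(B)\le\mathbb P_B(j\in J)$. By Lemma 2, local schemes therefore make at most $(1+o(1))n/(1-\alpha)$ discoveries. In the regime of (b), they are first-order optimal exactly when $\pi\le1/2$. At $\alpha=0.05$, their limit is about $1.05n$, against $1.66n$ in (c).

**Remark 5.** We do not determine the exact constant for fixed $\pi\in(1/2,1)$, or for fixed $\pi$ and proportional $n$ beyond the range in (a). The upper bounds hold at every signal strength, but assume a common outlier law. The pooled procedure is designed to prove sharpness, and we analyze its power only under perfect separation.

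## A Technical Proofs

### A.1 Proof of Theorem 1(a) and Proposition 2

To treat both results together, let the output be $(\Xi,U_1,\dots,U_m)$, with each $U_j$ in an alphabet of size $L$. Call a finite measure on outputs *$j$-flat* if it is invariant under all permutations of the values of $U_j$. Validity means that the output law is $j$-flat for every null $j$. Put
$$
D_j(B)=L\,\mathbb E_B\max_u\mathbb P_B(U_j=u\mid\Xi,U_{-j})-1.
$$
For $L=2$, this agrees with Section 2.2.

Let $K_{a,B}$ be the output law for the following independent inputs. A uniformly chosen set of $a$ of the $Z_i$ is drawn from $F_1$, as are the $X_j$ with $j\in B$. All other inputs are drawn from $F_0$. Set $M_{a,B}=\binom naK_{a,B}$, with $M_{a,B}=0$ for $a\notin\{0,\dots,n\}$. In particular, $M_{0,B}$ is the output law under $\mathbb P_B$.

**Lemma 1.** *For $j\notin B$ and every integer $a$, the measure $M_{a,B\cup\{j\}}+M_{a+1,B}$ is $j$-flat.*

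*Proof.* For $z>0$, draw $Z_1,\dots,Z_n,X_j$ independently from $(F_0+zF_1)/(1+z)$. Draw each other $X_i$ from $F_1$ if $i\in B$ and from $F_0$ otherwise. Unit $j$ is null, so the output law
$$
(1+z)^{-(n+1)}\sum_{a=-1}^nz^{a+1}\big(M_{a,B\cup\{j\}}+M_{a+1,B}\big)
$$
is $j$-flat. This holds for every $z>0$, so each coefficient is $j$-flat. ∎

Fix $B$. Put $\mu=M_{1,B}$, which has mass $n$, and $\nu_j=M_{0,B\cup\{j\}}$ for $j\notin B$. By Lemma 1, $\mu+\nu_j$ is $j$-flat. By validity, $\nu_j$ is $i$-flat for every $i\notin B\cup\{j\}$. Hence
$$
\Lambda=\mu+\sum_{j\notin B}\nu_j
$$
is flat in every coordinate outside $B$.

Let $\theta=(\Xi,U_B)$, and let $\lambda$ be the $\theta$-marginal of $\Lambda$. Take densities with respect to the product of $\lambda$ and the uniform law of $U_{B^c}$. The density of $\nu_j$ has the form $r_j(\theta)f_j(\theta,u_j)$, where $f_j(\theta,\cdot)$ averages to one. Let $r_0$ be the marginal density of $\theta$ under $\mu$. By flatness, $\Lambda$ has density $r_0+\sum_jr_j$. The density of $\mu$ is therefore
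$$
r_0(\theta)-\sum_{j\notin B}r_j(\theta)\{f_j(\theta,u_j)-1\}\ge0.
$$
Choose each $u_j$ to maximize $f_j(\theta,\cdot)$, and integrate over $\theta$. This gives
$$
\sum_{j\notin B}D_j(B\cup\{j\})\le n. \tag{9}
$$
Now take $B=\mathcal H_1$. Independence of the labels gives
$$
\mathbb E\big[\mathbb I(Y_j=0)\,D_j(\mathcal H_1\cup\{j\})\big]=(1-\pi_j)d_j,
$$
so averaging (9) proves (3).

For Proposition 2, let $t=l/L$ be rational, let $U_j=\lceil LP_j\rceil$, and let $\Xi$ be constant. Then $\mathbb P(P_j\le t\mid Y_j=1)\le t(1+d_j)$, and (3) gives the claim. Right-continuity extends it to all $t$. ∎

### A.2 Proof of Theorem 1(b)

Part (a) gives $\mathbb E\sum_jD_j(\mathcal H_1)=\sum_j\pi_jd_j\le\Gamma$. Only positive units are rejected, and $\mathbb P(\varepsilon_j=1\mid Y_j=1)\le(1+d_j)/2$. This proves the first claim. Inequalities (4) and (5) follow by averaging the next lemma over $B$ and, for (5), optimizing over $\delta$.

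**Lemma 2.** *For every $B$ and $\delta>0$,*
$$
(1-\alpha-2\delta)\,\mathbb E_BR^*\le\sum_jD_j(B)+2\delta^{-3}.
$$
*If the order depends on $\Xi$ alone, the last term may be replaced by $1/(2\delta)$.*

*Proof.* Let $j_i$ be the unit in $\mathcal M_i\setminus\mathcal M_{i-1}$. Let $\mathcal F_i$ be generated by $\Xi$ and the identities and signs of the units removed before $j_i$. Put
$$
c_i=\mathbb E_B(\varepsilon_{j_i}\mid\mathcal F_i),\qquad \beta_j=\mathbb E_B(\varepsilon_j\mid\Xi,\varepsilon_{-j}).
$$
The variable $\mathbb I(j_i=j)\operatorname{sgn}(c_i)$ is a function of $(\Xi,\varepsilon_{-j})$. Therefore
$$
\sum_i\mathbb E_B|c_i|=\sum_{i,j}\mathbb E_B\big[\mathbb I(j_i=j)\operatorname{sgn}(c_i)\beta_j\big]\le\sum_jD_j(B).
$$

Let $W_N=\sum_{i\le N}(\varepsilon_{j_i}-c_i)$ and $W^*=\max_{N\ge0}(W_N-\delta N)$. If $\tilde R_N\le\alpha R_N$, then $N\le2R_N$ and
$$
(1-\alpha)R_N\le R_N-\tilde R_N\le\sum_i|c_i|+2\delta R_N+W^*.
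$$
Read in the order $i=N,\dots,1$, the terms of $W_N$ are martingale differences with conditional range at most two. For $x>0$, the Azuma–Hoeffding inequality gives
$$
\mathbb P_B(W_N\ge\delta N+x)\le e^{-\delta^2N/2-\delta x}.
$$
Summing over $N\ge1$ and integrating over $x$ gives $\mathbb E_BW^*\le2\delta^{-3}$.

If the order depends on $\Xi$ alone, use $\mathcal F_i=\sigma(\Xi,\varepsilon_{j_1},\dots,\varepsilon_{j_{i-1}})$ instead. The bound on $\sum_i\mathbb E_B|c_i|$ is unchanged, and $\exp\{2\delta(W_N-\delta N)\}$ is now a supermartingale. Ville's inequality gives $\mathbb P_B(W^*\ge x)\le e^{-2\delta x}$, so $\mathbb E_BW^*\le1/(2\delta)$. ∎

### A.3 Proofs of Theorems 2 and 3

Write $\chi_J=\prod_{j\in J}\varepsilon_j$, and let $h$ be a bounded function of $\Xi$. For $j\in J$, the function $h\chi_J$ integrates to zero under any $j$-flat measure. For $J\subset B$, applying Lemma 1 once for each element of $J$ gives
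$$
\int h\chi_J\,dM_{0,B}=(-1)^{|J|}\int h\chi_J\,dM_{|J|,\,B\setminus J}. \tag{10}
$$

*Proof of Theorem 2.* Let $\hat B(\Xi)$ consist of the $k$ units with the smallest $\min(V_j,\tilde V_j)$, with ties broken by index. Let $p_B$ be the probability of perfect ranking under $\mathbb P_B$. Perfect ranking implies $\hat B=B$ and $\chi_B=1$. Apply (10) with $J=B$ and $h=\mathbb I(\hat B=B)$ to obtain
$$
2p_B-1\le\int h\chi_B\,dM_{0,B}\le M_{k,\emptyset}(\hat B=B).
$$
Over all $B$ of size $k$, the right side sums to $\binom nk$. Divide by $\binom mk$. ∎

Theorem 3 requires a tail bound for densities of low degree.

**Lemma 3.** *Suppose a law on $\{\pm1\}^N$ has a density that is a multilinear polynomial of degree at most $n<N$. Let $p(x)$ be the probability of exactly $x$ negative signs, and put $d=N-n$. For integers $1\le i\le d$ and $x\ne N/2$,*
$$
p(x)\le\left(\frac{2b_i}{|N-2x|}\right)^{d-i+1},\qquad b_i^2=\frac{(N+1)^2-i^2}{4-i^{-2}}.
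$$

*Proof.* Let $h_0,\dots,h_N$ be the orthonormal polynomials for counting measure on $\{0,\dots,N\}$. With suitable signs, they satisfy the discrete Chebyshev recurrence (Gautschi, 2004)
$$
(N-2x)h_l=b_{l+1}h_{l+1}+b_lh_{l-1},\qquad 1\le l\le N,
$$
on this grid, where $b_{N+1}=0$. The coefficients $b_l$ decrease in $l$. For $l\ge1$, multiplication by $N-2x$ therefore maps $\mathcal S_l=\operatorname{span}(h_l,\dots,h_N)$ into $\mathcal S_{l-1}$ with norm at most $2b_l$.

Let $f$ be a polynomial of degree less than $d$, and let $x$ count negative signs. As a function on the cube, $(-1)^xf(x)=\chi_{[N]}f(x)$ contains only characters of degree greater than $n$. Its expectation is therefore zero. Hence $v(x)=(-1)^xp(x)$ belongs to $\mathcal S_d$, and $\|v\|_2\le1$. Multiplying $d-i+1$ times gives
$$
\|(N-2x)^{d-i+1}v\|_2\le(2b_i)^{d-i+1},
$$
which proves the claim. ∎

*Proof of Theorem 3.* Under $\mathbb P_B$, we have $\mathbb E_B(\chi_J\mid\Xi)=0$ whenever $|J|>n$. This follows from (10) if $J\subset B$, and from (1) otherwise. Given $\Xi$, the signs thus have a density of degree at most $n$.

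The event $\{\mathcal M_N=\mathcal M\}$ is determined by $\Xi$ and the signs outside $\mathcal M$. Fixing those signs cannot increase the degree. Lemma 3 therefore bounds the conditional law of $\tilde R_N$, and hence its unconditional law.

Consider integers $r,x\ge0$ with $x\le\alpha r$ and $r\ge(1+\eta)n/(1-\sqrt\alpha)^2$. Put $N=r+x$ and
$$
\kappa=\frac{\eta(1-\sqrt\alpha)^2}{4(1+\eta)}.
$$
Since $r\ge N/2$,
$$
d=N-n=2\sqrt{rx}+(\sqrt r-\sqrt x)^2-n\ge2\sqrt{rx}+2\kappa N.
$$
Take $i=d-\lceil\kappa N\rceil+1\ge2\sqrt{rx}+\kappa N$. Using $r-x\le N$, we obtain, for $N\ge N_0(\kappa)$,
$$
4b_i^2\le\frac{(r-x)^2+2N+1-\kappa^2N^2}{1-1/(4i^2)}\le(1-\kappa^2/4)(r-x)^2.
$$
Lemma 3 gives $\mathbb P_B(\tilde R_N=x)\le e^{-\kappa^3N/8}$. A union bound now proves the theorem, with
$$
C(\alpha,\eta)=N_0+\sum_{N\ge1}N(N+1)e^{-\kappa^3N/8}.\qquad∎
$$

### A.4 Proof of Proposition 1

Let $\mathbb P^\circ$ be the global null under which all $n+m$ inputs have law $(1-\pi)F_0+\pi F_1$. The event that every $Z_i$ comes from the component $F_0$ has probability $(1+w)^{-n}$. Given this event, the data follow model (2). Therefore
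$$
\mathbb P(R^*\ge r)\le(1+w)^n\,\mathbb P^\circ(R^*\ge r).
$$

Put $u=2/(1+\alpha)$ and $v=2\alpha/(1+\alpha)$. Assign the factor $u$ to each positive sign and $v$ to each negative sign. Under $\mathbb P^\circ$, each factor has mean at most one given $\Xi$ and the other signs. Integrating the factors out one at a time on each event $\{\mathcal M_N=\mathcal M\}$ gives $\mathbb E^\circ[u^{R_N}v^{\tilde R_N}]\le1$. Hence
$$
\mathbb P^\circ(R_{r+x}=r)\le u^{-r}v^{-x}=e^{-c_\alpha r}v^{\alpha r-x}.
$$
Summing over $x\le\alpha r$, and then over larger values of $r$, gives $\mathbb P^\circ(R^*\ge r)\le C'(\alpha)e^{-c_\alpha r}$. Finally, sum $\min\{1,C'(\alpha)(1+w)^ne^{-c_\alpha r}\}$ over $r\ge1$. ∎

### A.5 Proof of Theorem 4

If $a>N$, all probabilities in (8) vanish. Otherwise, each $A$ of size $a$ equals $A(I)$ for exactly $(s-a)_{N-a}(m-s+a)_a$ tuples. The probabilities thus sum to
$$
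\frac{Q_a\,(m-s+a)_a}{\binom na\,(s)_a}.
$$
This is at most one by (7), and equals one if $a=0$.

Fix $j\in\mathcal H_0$, and condition on $s$ and $B'=B\setminus\{j\}$. The outcome of Step 1 depends only on $s$, and we may assume that the procedure continues. Put $b=s-|B'|-1$. By exchangeability, the $b+1$ flags among $Z_1,\dots,Z_n,X_j$ are uniformly located. The conditional probability of $(I,\varepsilon)$ is therefore proportional to
$$
\binom nb\,p(I,\varepsilon\mid b,B'\cup\{j\})+\binom n{b+1}\,p(I,\varepsilon\mid b+1,B'), \tag{11}
$$
where a term with a zero binomial coefficient is omitted.

If $j\notin I$, or if all pairs are tied, swapping the $j$th pair changes nothing. Suppose $j=i_u$, and let $A=\{v\ne u:i_v\notin B'\}$. Expression (11) vanishes unless $|A|=b$, in which case it equals
$$
\frac{G_A(\varepsilon)+G_{A\cup\{u\}}(\varepsilon)}{2^N(s)_N}.
$$
This formula also holds when $b=n$, because (7) then forces $G_{A\cup\{u\}}=0$. By (6), it does not depend on $\varepsilon_u$. This proves (1).

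Under (1), the null signs are independent and fair given $\Xi$ and the non-null signs. The knockoff+ threshold in Step 3 controls the FDR at level $\alpha$ under this condition (Barber and Candès, 2015). ∎

### A.6 Proof of Theorem 5

The upper bounds follow from Theorems 1 and 3. For the lower bounds, choose $\phi$ equal to $0$ almost surely under $F_0$ and to $1$ almost surely under $F_1$. Then $a=0$, $B=\mathcal H_1$ and $s\sim\mathrm{Binomial}(m,\pi)$. Whenever Step 1 succeeds, $I$ consists of outliers and their signs have density $G_\emptyset$.

**Part (a).** Use $t$ pairs and $c$ coins, so that $Q(z)=(1+z)^t$. Suppose $t\le n$ and $t+c\le s$. Comparing ratios of consecutive coefficients shows that (7) holds if, for $0\le b<t$,
$$
\begin{aligned}
0&\le(n-b)(s-b)-(t-b)(m-s+1+b)\\
&=\{ns-t(m-s+1)\}+b(m+1-2s-n-t)+2b^2.
\end{aligned}
$$
It therefore suffices that
$$
t\le\frac{ns}{m-s+1},\qquad n+t+2s\le m+1. \tag{12}
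$$

Fix a small $\eta>0$, and set
$$
t=\lfloor(1-\eta)wn\rfloor,\qquad c=\Big\lfloor(1-\eta)\min\Big\{\frac{2\alpha t}{1-\alpha},\ \pi m-t\Big\}\Big\rfloor.
$$
The assumptions imply that eventually $\pi<1/2$ and $wn<\pi m$. Hence $t\le n$, $t+c\le(1-\eta^2)\pi m$, and $s/(\pi m)\to1$ in probability. Since $n+t\le n/(1-\pi)$, both (12) and $t+c\le s$ hold with probability tending to one.

There are then $t+c/2+o_P(t)$ positive signs and $c/2+o_P(t)$ negative signs. The threshold passes with probability tending to one, because $\alpha(t+c/2)-c/2\ge\eta\alpha t$. Moreover,
$$
t+\frac c2\ge(1-\eta)^2\min\Big\{\frac{wn}{1-\alpha},\ \frac{\pi m+wn}2\Big\}-O(1).
$$
Let $\eta\downarrow0$.

**Part (b).** Write $\preceq$ for coefficientwise inequality. When $n=o(m)$, Step 1 succeeds with probability tending to one for any templates satisfying
$$
N=O(n),\qquad Q(z)\preceq(1+w'z)^n\ \text{ for a fixed }w'<w. \tag{13}
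$$
Indeed, for $b\le n\le s$,
$$
\frac{(s)_b}{(m-s+b)_b}\ge\Big(\frac{s-n}{m-s+n}\Big)^b,
$$
and the base tends to $w$ in probability. We also use Maclaurin's inequality: for nonnegative $x_1,\dots,x_n$ with mean $\bar x$,
$$
\prod_i(1+x_iz)\preceq(1+\bar xz)^n.
$$

For $\pi\le1/2$, the template in part (a) satisfies (13) with $w'=(1-\eta)w$. The same count of signs gives the result.

For $\pi>1/2$, fix $0<\xi<\min\{(w-1)/3,\ 4\alpha/5\}$. Use $x=\lfloor\xi n\rfloor$ quintets and $n-2x$ pairs. Since $1+5z+\tfrac52z^2\preceq(1+\tfrac52z)^2$, Maclaurin's inequality gives (13) with $w'=1+3\xi$.

This template has $n+3x$ positions and mean sign sum $T_0=n+x/2$. The condition $\xi<4\alpha/5$ implies
$$
1+3\xi<(1+\xi/2)\,\frac{1+\alpha}{1-\alpha}.
$$
For small $\eta>0$, we can therefore add coins until the number of positions is $N=\lfloor(1-\eta)T_0(1+\alpha)/(1-\alpha)\rfloor$. By the law of large numbers, the threshold passes with probability tending to one and gives $(N+T_0)/2+o_P(n)$ discoveries. Letting $\eta\downarrow0$ yields
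$$
\liminf\frac{\Psi^*}{n}\ge\frac{1+\xi/2}{1-\alpha}.
$$
Now let $\xi$ increase to its upper limit.

**Part (c).** Put $\nu_\alpha=(1-\sqrt\alpha)^2/(1+\alpha)$, so that $\sqrt{\nu_\alpha(2-\nu_\alpha)}=(1-\alpha)/(1+\alpha)$. Fix $\nu\in(\nu_\alpha,1)$.

On $\{\pm1\}^N$, the functions $e_i=\binom Ni^{-1/2}\sum_{|J|=i}\chi_J$ are orthonormal. With $T=\sum_u\varepsilon_u$, they satisfy
$$
Te_i=\sqrt{(i+1)(N-i)}\,e_{i+1}+\sqrt{i(N-i+1)}\,e_{i-1}.
$$
Let $\ell=\lfloor\nu N/2\rfloor$ and $h=\lfloor\sqrt N\rfloor$, and define
$$
g=\frac1h\Big(\sum_{i=\ell-h+1}^{\ell}e_i\Big)^2.
$$
This is a density of degree at most $2\ell$. As $N\to\infty$,
$$
\frac{\langle Tg\rangle}{N}=\frac{2}{hN}\sum_{i=\ell-h+2}^{\ell}\sqrt{i(N-i+1)}\to\sqrt{\nu(2-\nu)}.
$$
Fix $N$ large enough that $\langle Tg\rangle/N>(1-\alpha)/(1+\alpha)$.

Expand $g=\sum_J\hat g(J)\chi_J$, let $C=\sum_J|\hat g(J)|$, and set
$$
G_A=(-1)^{|A|}\sum_{J\supset A}\hat g(J)\chi_J+C\,\mathbb I(1\le|A|\le2\ell).
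$$
These functions are nonnegative, vanish for $|A|>2\ell$, and satisfy $G_\emptyset=g$. In $G_A+G_{A\cup\{u\}}$, all terms containing $\varepsilon_u$ cancel. We thus have a template whose cost has constant term one and degree at most $2\ell$. Hence $Q(z)\preceq(1+Wz)^{2\ell}$ for some finite $W$ depending only on $\alpha$ and $\nu$.

For every $w>W$, the product of $\lfloor n/(2\ell)\rfloor$ copies satisfies (13). It has at least $(1-o(1))n/\nu$ positions. By the law of large numbers, its fraction of positive signs converges to a limit strictly greater than $1/(1+\alpha)$. The threshold therefore passes with probability tending to one, and
$$
\liminf\frac{\Psi^*}{n}\ge\frac{1}{\nu(1+\alpha)}.
$$
Letting $\pi\uparrow1$ and then $\nu\downarrow\nu_\alpha$ gives $(1-\sqrt\alpha)^{-2}$, which matches Theorem 3. ∎
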